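# Differentiating a Greedy Forest: Minimax Rates and Derivative-based Variable Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deng et al. proposed to rank variables by replacing the splits of a trained forest with sigmoid gates and averaging its squared partial derivatives. We give conditions under which these derivatives are correct. We study greedy forests with random, trimmed thresholds, grown and fitted on the same data. The regression function depends on $s$ of $d$ features and has smoothness $r\in(1,2]$. The features may be dependent, and $d$ may far exceed $n$. On compact sets of points satisfying a nondegeneracy condition, the softened forest estimates the gradient at the minimax rate $n^{-(r-1)/(2r+s)}$, up to a factor $n^{o(1)}$. The forest itself, softened or not, attains the minimax rate $n^{-r/(2r+s)}$ in the same sense, which is polynomially faster than any of its trees. We deduce posterior convergence of variable importance and exact variable selection. With the same tuning, the importance can be inconsistent if the number of trees is bounded or the thresholds are optimized.

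## 1 Introduction

Tree ensembles [2, 3] are often the first model fitted when one wants to know which of many variables matter. Their usual importance scores, based on impurity or permutation, can be misleading when features are dependent [4, 5]. Deng et al. [1] proposed an alternative. They replace each split of a trained forest by a sigmoid gate, as in [6, 7], and estimate the mean squared partial derivative. With extremely randomized trees [3], this was the strongest method in most of their experiments.

Their general convergence theorem does not settle whether the method is valid. It assumes that differentiation is bounded on the model space, and this bound is not uniform as the gates narrow. Its proof also uses $|\|a\|^2-\|b\|^2|\le\|a-b\|^2$, which fails for $a=2b\neq0$.

The underlying difficulty is one of scale. A tree with leaves of diameter $h$ makes an error of order $h$ that oscillates over distances of order $h$. Differentiating at that resolution leaves an error of order one. The gradient of the forest can be right only if the errors of its trees cancel to first order.

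Such cancellation is known for forests whose partitions ignore the responses. Arlot and Genuer [12] identified it, and it gives minimax rates for Mondrian and other tessellation forests [13, 14, 15]. These partitions do not find the relevant variables by themselves. For greedy forests, the analyses known to us [8, 9, 10, 11] give no better rate for the forest than for one tree.

On derivatives, Baptista, O'Reilly and Xie [16] take finite differences of a Mondrian forest, and Wycoff [17] reads gradients from differences between node means. Linero and Yang [18] obtain near-minimax prediction rates for Bayesian soft trees, which are not grown greedily. Zhu et al. [19] study derivative-based selection for kernel predictors.

Our starting point is that a greedy tree forgets where it is. On a small cell the regression function is nearly linear, so the split rule depends on the shape of the cell and hardly on its position. Random thresholds then make the partition nearly translation invariant, which forces the first-order errors to cancel.

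**Contributions.**

- We prove minimax rates for the predictions and the gradient of a greedy forest, without sample splitting (Theorem 1). To our knowledge, this is the first such result for smoothness above one.
- We prove convergence of the derivative-based importance and exact selection with dependent features (Theorem 2).
- We show that the conclusion can fail with a bounded number of trees or with optimized thresholds (Theorem 3).

## 2 Preliminaries

**Problem Setup.** We observe $n$ independent pairs
$$y_i=f_0(x_i^S)+e_i,\qquad x_i\in[0,1]^d,\qquad e_i\sim\mathcal N(0,\sigma^2),$$
with $e_i$ independent of $x_i$. The set $S$ is unknown and has size $s\ge1$. Write $P$ for the law of $x_i$ and $P_n$ for the empirical law. We assume the following.

**(A1)** The gradient of $f_0$ is Hölder continuous of order $r-1$ on $[0,1]^s$, where $r\in(1,2]$.

**(A2)** $P$ has a density $p$, and the conditional density of each feature given the others lies in $[1/C_0,C_0]$. There is an unknown set $J\supseteq S$ such that $x^J$ has a positive Lipschitz density $p_J$ and is independent of the remaining features.

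**(A3)** The objects $f_0,J,p_J,\sigma,C_0$ are fixed, and $\log d\le n^{o(1)}$.

Thus $J\setminus S$ contains correlated proxies. For fixed $d$, one may take $J$ to be all features.

### 2.1 Greedy Trees with Random Thresholds

For a box $A=\prod_j[a_j,b_j]$, let $\ell_j=b_j-a_j$. Let $N(A)$ be its sample count, $\bar y(A)$ its mean response, and $\mu(A)=\mathbb E[y\mid x\in A]$. Its projection on the coordinates in $S$ is $A^S$, with volume $|A^S|$, center $\operatorname{ctr}(A)$ and longest side $\Delta(A)$.

A cut divides $A$ into $A_-$ and $A_+$. Its empirical and population gains are
$$\hat G=\frac{\sqrt{N(A_-)N(A_+)}}{N(A)}\,|\bar y(A_+)-\bar y(A_-)|,\qquad G=\frac{\sqrt{P(A_-)P(A_+)}}{P(A)}\,|\mu(A_+)-\mu(A_-)|.$$
We set $\hat G=0$ if a child is empty. The square $\hat G^2$ is the usual decrease in impurity.

Fix $\alpha\in(0,1/2)$ and a node size $m$. Starting from $[0,1]^d$, treat each node $A$ as follows.

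1. If $N(A)<m$, make $A$ a leaf.
2. Otherwise, draw independent $U_j\sim\mathrm{Unif}[\alpha,1-\alpha]$ and set $t_j=a_j+U_j\ell_j$ for every $j\le d$.
3. Cut at the candidate $(j,t_j)$ with the largest gain $\hat G_j$.

This is the extremely randomized tree of [3], with all features as candidates, except that thresholds are drawn from the central part of the cell. Balance restrictions of this kind are common in forest theory [20], and $\alpha$ may be arbitrarily small.

### 2.2 Regular Points

A greedy tree receives no guidance on a cell where every gain vanishes. We exclude this by a qualitative relative of the impurity decrease conditions in [9, 11].

Gains for $j\notin J$ are zero, and gains for $j\in J$ depend only on $A^J$. To define them for boxes with sides of length zero, write $x^j=a_j+\ell_j\zeta^j$. Give $\zeta\in[0,1]^J$ density proportional to $p_J(x^J)$, and cut at $\zeta^j=u$. The resulting gain $G_j(A,u)$ is jointly continuous in $A$ and $u\in[\alpha,1-\alpha]$.

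**Definition 1.** A box with $\Delta(A)>0$ is *dead* if $\max_{j\in J}G_j(A,U_j)=0$ with positive probability. A point $z\in[0,1]^s$ is *regular* if $\partial_jf_0(z)\ne0$ for all $j\in S$ and no dead box has $z\in A^S$.

**Proposition 1.**

(i) Suppose $p_J(x\vee x')p_J(x\wedge x')\ge p_J(x)p_J(x')$ for all $x,x'$, which includes independent features. If $\partial_jf_0>0$ everywhere for all $j\in S$, then every point is regular.

(ii) Suppose $p_J$ is real analytic on a neighborhood of the cube, and let $D>2|J|$. For Lebesgue-almost every polynomial $f_0$ of degree at most $D$, no box is dead and almost every point is regular.

The proof is in Appendix F.

## 3 Methods

### 3.1 Quantifying Variable Importance with a Softened Forest

Let $\operatorname{sig}(u)=1/(1+e^{-u})$ and fix a gate width $w$. Given $x$, a walker descends the tree. At a cut $(j,t)$ it enters the upper child with probability $\operatorname{sig}((x^j-t)/w)$. Let $\phi_A(x)$ be the probability that it visits $A$. The case $w=0$ is ordinary hard routing.

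From $M$ trees grown independently given the data, form
$$f(x)=\frac1M\sum_{\text{trees}}\ \sum_{\text{leaves }A}\phi_A(x)\,\beta_A .$$
The *fitted forest* has $\beta_A=\bar y(A)$. A *posterior draw*, following [1], has
$$\beta_A\sim\mathcal N\!\left(\frac{N(A)\bar y(A)}{N(A)+\sigma^2},\ \frac{\sigma^2}{N(A)+\sigma^2}\right).$$
The importance score and its target are
$$\psi_j(f)=\int(\partial_jf)^2\,dP_n,\qquad \Psi_j=\int(\partial_jf_0)^2\,dP .$$
We write $\mathbb E_*$ for expectation over trees and leaf values, given the data.

### 3.2 Theoretical Guarantees

Assume $n^{2/(s+2)+c_0}\le m\le n^{1-c_0}$ for some $c_0>0$, and put
$$h=(m/n)^{1/s},\qquad \epsilon_n=h^{r-1}+\frac1{h\sqrt m}+\frac1{\sqrt M}.$$

**Convergence of the Forest and Its Gradient.** The main result bounds both errors by the same quantity, with a factor $h$ between them.

**Theorem 1.** *Assume (A1)–(A3), and let $\mathcal K$ be a compact set of regular points. Let $f$ be the fitted forest or a posterior draw. With probability tending to one over the data, the following hold for both $Q=P$ and $Q=P_n$.*

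*(a) For every $w\in[0,h]$,*
$$\mathbb E_*\int_{x^S\in\mathcal K}|f-f_0|\,dQ\le n^{o(1)}\,h\,\epsilon_n .$$

*(b) For $w=h$,*
$$\mathbb E_*\int_{x^S\in\mathcal K}\|\nabla f-\nabla f_0\|_2\,dQ\le n^{o(1)}\,\epsilon_n ,$$
*where the gradient is taken in all $d$ coordinates.*

*If $m\asymp n^{2r/(2r+s)}$ and $M\ge n^{2(r-1)/(2r+s)}$, the two bounds are*
$$n^{-r/(2r+s)+o(1)}\qquad\text{and}\qquad n^{-(r-1)/(2r+s)+o(1)}.$$

The proof is in Appendices A–C.

These exponents are optimal even if $S$ is known. Stone [21] shows that they are the minimax $L^1$ exponents for an $r$-Hölder function of $s$ variables and for its first derivatives. His lower bound uses perturbations whose gradients tend to zero. It therefore applies, under uniform features, to a small Hölder ball around $x^1+\dots+x^s$. Our bounds hold uniformly on that ball with $\mathcal K=[0,1]^s$ (Appendix F).

The improvement comes from averaging. For this linear function and uniform features, any constant has mean absolute error at least $\Delta(A)/4\ge P(A)^{1/s}/4$ on a box $A$. By Jensen's inequality, a hard tree with $K$ leaves has $L^1$ error at least $K^{-1/s}/4$. Each tree in the optimally tuned forest thus has error at least of order $h$, while their average has error $h^{r-o(1)}$. For $r=2$ and $s\ge5$, no hard tree with at most $n$ leaves matches the forest.

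**Posterior Convergence and Variable Selection.** The gradient bound carries over to the importance scores.

**Theorem 2.** *In the setting of Theorem 1, take $w=h$ and $M\ge n^{c_0}$.*

*(a) If every point is regular, then with probability tending to one,*
$$\mathbb E_*\sum_{j=1}^d|\psi_j(f)-\Psi_j|\le n^{o(1)}\epsilon_n .$$

*(b) If almost every point is regular, fix $T\ge\sup\|\nabla f_0\|_2^2$ and let $\psi_j^T(f)=\int\min\{T,(\partial_jf)^2\}\,dP_n$. Then $\max_{j\le d}|\psi_j^T(f)-\Psi_j|\to0$ in probability.*

*In either case, thresholding the scores at a fixed level in $(0,\min_{j\in S}\Psi_j)$ selects exactly $S$ with probability tending to one.*

The proof is in Appendix D. The trees may split on correlated proxies. A proxy that wins the root with positive probability and positive gain keeps a positive impurity importance in the limit. Its derivative-based importance nevertheless vanishes.

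**The Role of Randomization.** The next result shows what can go wrong in the simplest model.

**Theorem 3.** *Let $d=1$, let $x$ be uniform, and let $f_0(x)=x$, so $\Psi_1=1$. Take $m=n^{4/5}$ and $w=h=n^{-1/5}$. Consider either of the following fitted forests.*

*(a) The forest of Section 2.1, with $M$ fixed.*

*(b) A forest of at most polynomially many trees, each grown on a random half of the data with the threshold that maximizes $\hat G$.*

*Then there is $c>0$ such that $\psi_1(f)\ge1+c$ with probability tending to one.*

The proof is in Appendix E. Deng et al. chose extremely randomized trees because they performed better. Theorems 2 and 3 give one theoretical reason to prefer them.

## 4 Discussion and Future Directions

Greedy choice of the split variable removes the dependence on $d$ from the exponent. Random choice of the threshold cancels the first-order bias. Together they give an estimator that is accurate enough to be differentiated at the resolution of its leaves.

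**Limitations.** The thresholds are trimmed, and we do not treat $\alpha=0$. The optimal tuning depends on $r$ and $s$, though not on $S$. The gates must narrow and the number of trees must grow, whereas both were fixed in the experiments of [1].

The rates are proved only on compact sets of regular points, and Theorem 2(b) uses clipping to control the remaining points. We do not claim that the rate for the scalar $\Psi_j$ is optimal, or that credible intervals have nominal coverage. Untrimmed thresholds and valid intervals are natural next questions.

## A Additional Background and Technical Derivations

Throughout, $n$ is large. The positive constants $c,C$ may change from line to line and do not depend on $n,d,M,w$. We write $a\prec b$ for $a\le n^{o(1)}b$, with a deterministic $o(1)$ that is uniform over the points and nodes considered. Distances and unmarked norms are sup norms.

Set $\bar w=h\log^2n$. The assumed range of $m$ makes $h$ and $m^{-1/2}/h$ polynomially small, and gives $h\ge n^{-1/3}$.

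### A.1 Uniform Concentration

The next lemma is a form of adaptive concentration [20].

**Lemma 1.** *There are $\Lambda=n^{o(1)}$ and an event $\mathcal E$ of probability $1-O(e^{-\log^2n})$ on which every box restricting at most $\log^2n$ coordinates satisfies*
$$\big|\sqrt{N(A)}-\sqrt{nP(A)}\big|\le\Lambda,\qquad \sqrt{N(A)}\,|\bar y(A)-\mu(A)|\le\Lambda. \tag{1}$$
*On $\mathcal E$, whatever thresholds are drawn:*

- *every tree has depth at most $L=C\log n$, and a node at depth $k$ has $P(A)\ge c^k$;*
- *every node has $N(A)\ge cm$, $nP(A)\ge cm$ and $\Delta(A)\ge ch$;*
- *every leaf has $nP(A)\le2m$;*
- *every cut of a node satisfies $|\hat G-G|\le C\Lambda/\sqrt{N(A)}$.*

*Proof.* Consider the sets $E=A\cap\{f_0>u\}$, with $A$ as in the statement and $u\in\mathbb R$. They cut out at most $e^V$ subsets of $2n$ points, where $V=C\log^2n\,\log(nd)$.

The relative Vapnik–Chervonenkis inequality [22, Theorem 5.1] gives, with probability at least $1-2\delta$ and for all these sets,
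$$|N(E)-nP(E)|\le2\sqrt{\max\{N(E),nP(E)\}\,(V+\log(4/\delta))}.$$
With $\delta=e^{-\log^2n}$, this yields $|\sqrt{N(E)}-\sqrt{nP(E)}|\le C\sqrt V$. Integrating over $u$ gives
$$\Big|\sum_{x_i\in A}\big(f_0(x_i^S)-\mu(A)\big)\Big|\le CV\sqrt{N(A)}.$$
Given the features, a Gaussian union bound gives $|\sum_{x_i\in A}e_i|\le C\sqrt{VN(A)}$. This proves (1) with $\Lambda=CV$.

By (A2), each child has between $c$ and $1-c$ times the probability of its parent. By (1), a node that is split has $nP(A)\ge m/2$. Induction on depth gives the first three claims, using $P(A)\le C\Delta(A)^s$.

Finally, (1) implies that $\sqrt{N(A_\pm)/N(A)}$ is within $2\Lambda/\sqrt{N(A)}$ of $\sqrt{P(A_\pm)/P(A)}$. Together with the second bound in (1), this proves the last claim. ∎

### A.2 Soft Routing

The walker makes a *wrong turn* at $(j,t)$ if it takes the side of the cut away from $x$. This has probability at most $e^{-|x^j-t|/w}$. Call it a *far turn* if also $|x^j-t|>\bar w$. For $w\le h$, a far turn has probability at most $e^{-\log^2n}$ per step. We call terms *negligible* if they are smaller than every power of $n$.

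A correct turn does not increase the distance from $x$ to the cell. A wrong turn makes the distance in coordinate $j$ equal to $|x^j-t|$. Hence, on a path from $A$ to $A'$ without far turns,
$$\operatorname{dist}(x^S,A'^S)\le\max\{\operatorname{dist}(x^S,A^S),\bar w\}. \tag{2}$$

Since $|\operatorname{sig}^{(k)}|\le C_k\operatorname{sig}$, the product rule gives, for directions $u_1,\dots,u_k\in[-1,1]^d$,
$$|\partial_{u_1}\cdots\partial_{u_k}\phi_A|\le C_k(L/w)^k\phi_A. \tag{3}$$
The leaf weights of a tree sum to one. Therefore, for every constant $\theta$,
$$\Big\|\nabla\sum_A\phi_A\beta_A\Big\|_1\le\frac{CL}w\sum_A\phi_A\,|\beta_A-\theta|. \tag{4}$$

### A.3 Near Ties

Let $g\in\mathbb R^s$ satisfy $c\le|g_j|\le C$. For the function $z\mapsto g\cdot z$ and the uniform law on a box $B\subset\mathbb R^s$, the gains are
$$\lambda_j(g)=\tfrac12|g_j|\ell_j\sqrt{U_j(1-U_j)}=\tfrac12|g_j|\sqrt{(t_j-a_j)(b_j-t_j)}.$$
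The largest is at least $c\Delta(B)$, so the winning side has length at least $c\Delta(B)$.

**Lemma 2.** *For $\eta\in(0,1]$, the probability that the two largest $\lambda_j(g)$ differ by at most $\eta\Delta(B)$ is at most $C\eta\log(e/\eta)$. For $s=1$ this event is empty.*

*Proof.* We may assume that $\eta$ is small. Both sides involved then have length at least $c\Delta(B)$.

For such a side, $\lambda_j/\Delta(B)$ takes values in a bounded interval with upper endpoint $\lambda^*$, and has density at most $C(\lambda^*-\cdot)^{-1/2}$. Divide the line into bins of length $\eta$. The $k$th bin from the top of this interval has mass at most $C\sqrt{\eta/k}$. The squared bin masses therefore sum to at most $C\eta\log(e/\eta)$.

Two gains within $\eta\Delta(B)$ fall in equal or adjacent bins. Independence, Cauchy–Schwarz and a union bound over pairs finish the proof. ∎

## B Cancellation in the Linear Case

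Fix $g$ as above and $v>0$. The *linear tree* on a box $B\subset\mathbb R^s$ stops at boxes of volume below $v$, and otherwise cuts at the candidate maximizing $\lambda_j(g)$. Route a point $z\in\mathbb R^s$ through it with gate width $w\le h$. Define the drift
$$b_B(z)=\mathbb E[\text{center of the leaf reached}]-z.$$
The *aspect ratio* of a box is its longest side divided by its shortest. Set
$$\bar b_B(z)=\frac{h^2}{h+\operatorname{dist}(z,\partial B)}\,\mathbf 1\{\operatorname{dist}(z,B)\le\bar w\}.$$

**Lemma 3.** *Suppose $ch^s\le v\prec h^s$. Let $B\subset[0,1]^s$ have volume at least $cv$ and aspect ratio at most $n^{o(1)}$. Then $\|b_B(z)\|\prec\bar b_B(z)$ whenever $\operatorname{dist}(z,B)\le\bar w$.*

*Proof.* Only sides of length at least $c\Delta$ are cut. All descendants of $B$ thus have aspect ratio at most some $R=n^{o(1)}$. The depth is $O(\log n)$, and all leaves have diameter at most $h_*=Rv^{1/s}+\bar w\prec h$. By (2), every descendant $B'$, including $B$, satisfies
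$$\|b_{B'}(z)\|\le\operatorname{dist}(z,B')+2h_*. \tag{5}$$
This proves the claim unless $z\in B$ and $D:=\operatorname{dist}(z,\partial B)\ge10h_*$. Assume this from now on.

**Step 1: decomposition along the hard path.** For $z'\in B'$, define $\gamma_{B'}(z')=\operatorname{ctr}(B')-z'$ if $B'$ is a leaf. Otherwise define
$$\gamma_{B'}(z')=\mathbb E\Big[\operatorname{sig}\big(-|z'^j-t|/w\big)\,\big(b_{B_{\rm out}}(z')-b_{B_{\rm in}}(z')\big)\Big].$$
Here $(j,t)$ is the cut of $B'$, the child $B_{\rm in}$ contains $z'$, and $B_{\rm out}$ is the other child. For $w=0$ this expression is zero.

At an internal node, $b_{B'}=\mathbb E\,b_{B_{\rm in}}+\gamma_{B'}$. Let $B_k(z)$ be the node at depth $k$ containing $z$, if there is one. Iterating gives
$$b_B(z)=\sum_k\mathbb E\,\gamma_{B_k(z)}(z), \tag{6}$$
where missing nodes contribute zero.

For each $j$, the position of a cut on coordinate $j$ has sub-probability density at most $C/\Delta(B')$. At an internal node, (5) thus bounds $\|\gamma_{B'}\|$ by
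$$\frac C{\Delta(B')}\int e^{-|t|/w}(|t|+4h_*)\,dt.$$
At a leaf, $\|\gamma_{B'}\|\le\Delta(B')\le h_*$.

The linear tree and its gates are equivariant under translations and under $z'\mapsto-z'$. So $\gamma_{B'}$ is translation equivariant and odd about the center of $B'$. In all cases,
$$\|\gamma_{B'}\|\le\frac{Ch_*^2}{\Delta(B')},\qquad\int_{B'}\gamma_{B'}=0. \tag{7}$$

Split (6) by depth $k$ and by dyadic size $\Delta(B_k(z))\in(\delta/2,\delta]$. There are $O(\log^2n)$ terms $I_{k,\delta}$. It suffices to prove $\|I_{k,\delta}\|\prec h^2/D$. For $\delta>D/10$ this follows from (7), so assume $\delta\le D/10$.

**Step 2: approximate translation invariance.** Let $\nu_z$ be the law of the recentered box $B_k(z)-z$, restricted to $\Delta\in(\delta/2,\delta]$. We claim that
$$\|\nu_{z+u}-\nu_z\|_{\rm TV}\prec\delta/D\qquad\text{for }\|u\|\le\delta. \tag{8}$$

Following $z+u$ from $B$ is equivalent, after translation, to following $z$ from $B-u$. We couple the hard paths of $z$ from $B$ and from $B-u$ by trying to use the same cut $(j,t)$ at each step.

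While the coupling succeeds, the two boxes share all faces except those inherited from their roots. These differ by at most $\delta$. If the boxes are equal, we continue them identically. If not, each retains a root face and contains $z$. Each then has $\Delta\ge0.9D$, so neither is a leaf and neither lies in the size class.

Consider one step from two unequal boxes. We may assume $\delta/D$ is below a small constant, since otherwise (8) is trivial. A side that can win in either box then has length at least $c\Delta$ in both. For these sides, the candidate thresholds can be made equal except with probability $C\delta/\Delta$. When they are equal, the corresponding gains differ by at most $C\delta$, because thresholds stay at distance at least $c\Delta$ from the faces.

By Lemma 2, the winners differ with probability at most $C(\delta/D)\log n$. Summing over $O(\log n)$ steps proves (8).

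**Step 3: mass transport.** We use an approximate form of the mass transport principle [23]. Put
$$\Gamma_u(B')=\frac{\gamma_{B'}(-u)\,\mathbf 1\{-u\in B'\}}{|B'|}.$$
By (7), $\int\nu_z(\Gamma_u)\,du=0$. By translation equivariance,
$$\int\nu_{z+u}(\Gamma_u)\,du=\mathbb E\sum_{B'\ni z}\gamma_{B'}(z)\int\frac{\mathbf 1\{z+u\in B'\}}{|B'|}\,du=I_{k,\delta}.$$
The sum is over nodes of depth $k$ in the size class, and only $\|u\|\le\delta$ contributes to the integrals.

These nodes have volume at least $(\delta/2R)^s$. Subtracting the two identities and using (7) and (8) gives
$$\|I_{k,\delta}\|\prec(2\delta)^s\cdot\frac\delta D\cdot\frac{h_*^2}{\delta}\Big(\frac{2R}\delta\Big)^s\prec\frac{h^2}D .$$
This completes the proof. ∎

## C Proof for Convergence of the Forest and Its Gradient

Fix data in $\mathcal E$. Let $\mathcal K_h$ be the set of points of $[0,1]^s$ within $h$ of $\mathcal K$. Fix $x\in\mathbb R^d$ with $z=x^S\in\mathcal K_h$. Its other coordinates may be any real numbers.

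Let $A_0\supset A_1\supset\dots\supset A_\kappa$ be the walker's path through a random tree. Given the data, this is a Markov chain. The infinite fitted forest is $\bar f(x)=\mathbb E\,\bar y(A_\kappa)$. We establish four facts and then deduce the theorem.

**Fact 1 (small cells look linear).** *Put $\lambda_j=0$ for $j\notin S$. For every node $A$, with $\Delta=\Delta(A)$, and every $z'\in[0,1]^s$ within $\bar w$ of $A^S$,*
$$|\hat G_j-\lambda_j(\nabla f_0(z'))|\le\eta(A)\Delta,\qquad \eta(A)=C(\Delta+\bar w)^{r-1}+\frac{C\Lambda}{\Delta\sqrt m}. \tag{9}$$

*Proof.* By (A2), the conditional density of $x^S$ on a box $A$ is $(1+O(\Delta))/|A^S|$. Taylor's formula gives
$$\mu(A)=f_0(\operatorname{ctr}A)+O(\Delta^r). \tag{10}$$
Apply this to the two children. For $j\in S$, their centers differ by $\ell_j/2$ in coordinate $j$, and their relative masses are $U_j+O(\Delta)$ and $1-U_j+O(\Delta)$. For $j\notin S$, their centers coincide. The Hölder continuity of $\nabla f_0$ and Lemma 1 give (9). ∎

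Choose a small constant $\delta_0$ such that all relevant partial derivatives are bounded away from zero within $2\delta_0$ of $\mathcal K$. Since $\Delta\ge ch$, the second term of $\eta(A)$ is $o(1)$. After decreasing $\delta_0$, (9) has the following consequence.

> (∗) If a node has $\Delta\le\delta_0$ and $\operatorname{dist}(A^S,\mathcal K)\le2\bar w$, then its winning cut lies in $S$, on a side of length at least $c\Delta$.

**Fact 2 (localization).** *There is a deterministic $k_n=o(\log n)$ such that $\mathbb P(\Delta(A_{k_n})>\delta_0)\le n^{-10}$, uniformly in $x$.*

*Proof.* For every $\theta>0$ there is $\varepsilon>0$ such that
$$\mathbb P\Big(\max_{j\in J}G_j(A,U_j)\le2\varepsilon\Big)\le\theta$$
for all boxes with $\Delta(A)\ge\delta_0$ and $\operatorname{dist}(A^S,\mathcal K)\le\varepsilon$. Otherwise, compactness and uniform continuity would produce a dead box meeting $\mathcal K$.

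Call a step *productive* if this maximum exceeds $2\varepsilon$. By Lemma 1, the winner of a productive step has $G_j>\varepsilon$, so $j\in J$. Since $f_0$ and $p_J$ are Lipschitz, $G_j\le C\ell_j$. The step therefore decreases $\sum_{j\in J}\ell_j$ by at least $\alpha\varepsilon/C$, whichever child is taken. The number of productive steps is thus at most a constant $K_\theta$.

Take $k=\lceil\tau\log n\rceil$, with $\tau>0$ small enough that Lemma 1 rules out leaves up to depth $k$. By (2) and a union bound over the unproductive steps,
$$\mathbb P(\Delta(A_k)>\delta_0)\le2^k\theta^{k-K_\theta}+ke^{-\log^2n}.$$
For each such $\tau$, a small enough $\theta$ makes this at most $n^{-10}$ for large $n$. Now let $\tau\to0$ sufficiently slowly. ∎

Call a node *good* if it has depth at least $k_n$, its ancestor at depth $k_n$ has $\Delta\le\delta_0$, and $\operatorname{dist}(A^S,\mathcal K)\le2\bar w$.

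**Fact 3 (shape of good nodes).** *Between depth $k_n$ and a good node $A$, all cuts lie in $S$. The box $A^S$ has aspect ratio at most $n^{o(1)}$, and $\Delta(A)^s\prec P(A)$. A good leaf has $\Delta(A)\prec h$.*

*Proof.* At depth $k_n$, all sides are at least $\alpha^{k_n}$ and the probability is at least $c^{k_n}$. Both bounds are $n^{-o(1)}$.

By (∗), later cuts leave the sides outside $S$ unchanged and keep the aspect ratio at most $\max\{\alpha^{-k_n},C\}$. By (A2), $P(A)\ge c^{k_n+1}|A^S|$. The last claim follows because leaves have $P(A)\le2h^s$. ∎

Facts 2 and 3, with (1), (2) and (10), already give
$$\mathbb E\big(\bar y(A_\kappa)-f_0(z)\big)^2\prec h^2. \tag{11}$$
The next fact shows that the mean error is much smaller.

**Fact 4 (cancellation).** *There is a function $H\ge0$ on $[0,1]^s$ such that $\int H\prec h^r+m^{-1/2}$, and $|\bar f(x)-f_0(x^S)|\le H(x^S)$ for all $x\in\mathbb R^d$ with $x^S\in\mathcal K_h$.*

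*Proof.* Let $\Omega$ be the event that $\Delta(A_{k_n})\le\delta_0$ and no far turn has occurred by then. Put $g=\nabla f_0(z)$. By Facts 2 and 3, (1), (10) and Taylor's formula,
$$\Big|\bar f(x)-f_0(z)-g\cdot\mathbb E\big[(\operatorname{ctr}A_\kappa-z)\mathbf 1_\Omega\big]\Big|\prec h^r+m^{-1/2}. \tag{12}$$

On $\Omega$, let $\rho$ be the integral of $p(z,\cdot)$ over the sides of $A_{k_n}$ outside $S$. Set $v=m/(n\rho)$, so that $ch^s\le v\prec h^s$. Until a far turn occurs, every later node on the path is good and satisfies
$$\frac{nP(A)}m=\frac{|A^S|}v\,\big(1+O(\Delta(A)+\bar w)\big). \tag{13}$$

Write $b_A=b_{A^S}(z)$ for the drift of the linear tree with these $g$ and $v$. Lemma 3 applies to these nodes and to their candidate children in coordinates from $S$. We compare the two trees one step at a time, as in Lindeberg's method:
$$\operatorname{ctr}A_\kappa-z=b_{A_{k_n}}+\sum_{k=k_n}^{\kappa-1}(b_{A_{k+1}}-b_{A_k})+\big(\operatorname{ctr}A_\kappa-z-b_{A_\kappa}\big). \tag{14}$$
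All terms are bounded. We may therefore discard, at negligible cost, each term whose node $A_k$ was reached after a far turn.

*Different stopping decisions.* Call a node *borderline* if exactly one of $N(A)<m$ and $|A^S|<v$ holds. Such a node has $\Delta(A)\prec h$. By (1) and (13), it satisfies $|nP(A)/m-1|\le\varepsilon'$ for a deterministic $\varepsilon'\prec h+m^{-1/2}$. In particular, $A_{k_n}$ is not borderline.

For $j\in S$, the probability of either candidate child is monotone in $U_j$, with slope at least $cm/n$ in absolute value. Each step thus produces a borderline node with probability $O(\varepsilon')$. The term of (14) at such a node is $\prec h$, unless that step is a far turn. The total expected contribution is $\prec h(h+m^{-1/2})$. At a leaf that is not borderline, the last term of (14) is zero.

*Different cuts.* For a good internal node $A$, let $\mathcal B(A)$ be the event that the two largest $\lambda_j(\nabla f_0(\operatorname{ctr}A))$, $j\in S$, differ by at most $4\eta(A)\Delta(A)$. This event does not depend on $x$. By Lemma 2,
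$$\mathbb P(\mathcal B(A)\mid A)\prec\Delta(A)^{r-1}+\frac1{\Delta(A)\sqrt m}. \tag{15}$$

Suppose $A_k=A$ is not borderline, and let both trees use the same $U_j$. Outside $\mathcal B(A)$, they choose the same cut, by (9) and (∗). Under the linear rule, the expected drift of the next node is exactly $b_A$. Hence Lemma 3 gives, up to a negligible term,
$$\big\|\mathbb E[b_{A_{k+1}}-b_{A_k}\mid A_0,\dots,A_k]\big\|\prec W_A(z),\qquad W_A(z):=\mathbb E_U\Big[\mathbf 1_{\mathcal B(A)}\sum_{A'}\bar b_{A'^S}(z)\Big].$$
The sum is over the $2s$ candidate children in coordinates from $S$. A child farther than $\bar w$ from $z$ is reached only by a far turn.

*Summation.* Bound each routing probability by one. Then (12) and (14) give $|\bar f(x)-f_0(z)|\le H(z)$ for
$$H(z)=n^{o(1)}\Big(h^r+m^{-1/2}+\mathbb E\sum_{\substack{A\text{ good}\\ \text{depth }k_n}}\bar b_{A^S}(z)+\mathbb E\sum_{\substack{A\text{ good}\\ \text{internal}}}W_A(z)\Big).$$
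The expectations are now over the tree alone, so $H$ depends on $x$ only through $z$.

For a good node $A$, and likewise for its candidate children, integration perpendicular to each face gives
$$\int\bar b_{A^S}\le C(\Delta(A)+\bar w)^{s-1}h^2\log n\prec P(A)\frac{h^2}{\Delta(A)}.$$
At depth $k_n$ we have $\Delta(A)\ge n^{-o(1)}$, so the first sum has integral $\prec h^2$. By (15) and $\Delta(A)\ge ch$,
$$\int W_A\prec P(A)\Big(h^2\Delta(A)^{r-2}+\frac{h^2}{\Delta(A)^2\sqrt m}\Big)\le CP(A)\,(h^r+m^{-1/2}).$$
The probabilities of all nodes of a tree sum to at most $L+1$. This proves Fact 4. ∎

**Proof of Theorem 1.** Tile $[0,1]^s$ by cubes $I$ of side $h'=1/\lceil1/h\rceil$. The cubes meeting $\mathcal K$ lie in $\mathcal K_h$. By (1), $Q(x^S\in I)\le C|I|$ for both choices of $Q$.

We use an elementary interpolation bound. For a smooth $\chi$ on a cube of side $h'$ in $\mathbb R^{s+1}$, any $\theta\in(0,1)$ and any $k\ge2$,
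$$\|\chi\|_\infty+h'\|D\chi\|_\infty\le C_k\Big(\theta^{-s-2}\operatorname{avg}|\chi|+\theta^{k-1}h'^k\|D^k\chi\|_\infty\Big). \tag{16}$$
To prove it at a given point, take a subcube of side $\theta h'$ containing that point. Replace $\chi$ by its Taylor polynomial of degree $k-1$, and use equivalence of norms on these polynomials.

*Part (b) for $\bar f$.* Let $w=h$. Fix a cube $I$ meeting $\mathcal K$, a point $z_0\in I$, any $x^{-S}$, and any $u\in[-1,1]^{d-s}$. On $I\times[0,h']$, apply (16) to
$$\chi(z,t)=\bar f(z,x^{-S}+tu)-f_0(z_0)-\nabla f_0(z_0)\cdot(z-z_0).$$
Fact 4 gives $|\chi|\le H(z)+Ch^r$. Leaf means are bounded, so (3) gives $h^k\|D^k\chi\|_\infty\le C_kL^k$.

Take $\theta=n^{-\varepsilon}$ and $k>1+2/\varepsilon$. Since $\varepsilon>0$ and $u$ are arbitrary,
$$\sup_{x^S\in I}\|\nabla\bar f(x)-\nabla f_0(x)\|_1\prec h^{-1}\operatorname{avg}_IH+h^{r-1}.$$
Summing over cubes proves (b) for $\bar f$.

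*Part (a) for $\bar f$.* For $Q=P$, this is immediate from Fact 4. For $Q=P_n$, define $H^+$ as $H$, but with $\bar w$ replaced by $2\bar w$ in the indicator of every $\bar b$. The integral bound is unchanged. Distance to a boundary is $1$-Lipschitz, so $H(z)\le2H^+(z')$ whenever $\|z-z'\|\le h$. Hence $\int H\,dP_n\le C\int H^+$, as required.

*Finitely many trees.* By (11), Jensen's inequality and independence of the trees, the fitted forest satisfies
$$\mathbb E_*|f(x)-\bar f(x)|^2\prec h^2/M.$$
For $w=h$, (4) and (11) similarly give
$$\|\nabla\bar f(x)\|_2\prec1,\qquad \mathbb E_*\|\nabla f(x)-\nabla\bar f(x)\|_2^2\prec1/M. \tag{17}$$

*Posterior draws.* Every leaf satisfies $\mathbb E[(\beta_A-\bar y(A))^2\mid\text{tree}]\le C/m$. Drawing the leaf values therefore changes $f(x)$ by $O(1/m)$ in mean square. By (4), it changes the gradient by $\prec1/(mh^2)$ in mean square.

These bounds are uniform over $x^S\in\mathcal K$. Adding them proves the theorem. ∎

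## D Proof for Posterior Convergence of Variable Importance

**Proof of Theorem 2.** For (a), take $\mathcal K=[0,1]^s$. Put $E_1=\|\nabla\bar f-\nabla f_0\|_2$ and $E_2=\|\nabla f-\nabla\bar f\|_2$. Pointwise,
$$\sum_j|(\partial_jf)^2-(\partial_jf_0)^2|\le C(E_1+E_2)+2E_1^2+2E_2^2.$$
Appendix C gives $E_1\prec1$, $\int E_1\,dP_n\prec\epsilon_n$ and $\mathbb E_*E_2^2\prec\epsilon_n^2$. Hence
$$\mathbb E_*\sum_j|\psi_j(f)-\psi_j(f_0)|\prec\epsilon_n.$$
Finally, $\sum_j|\psi_j(f_0)-\Psi_j|=O_P(n^{-1/2})$, since only $s$ terms are nonzero.

For (b), choose a compact regular set $\mathcal K$ with $P(x^S\notin\mathcal K)\le\varepsilon$. The map $t\mapsto\min\{T,t^2\}$ is Lipschitz and bounded by $T$. Theorem 1 and the law of large numbers give
$$\max_j|\psi_j^T(f)-\Psi_j|\le T\varepsilon+o_P(1).$$
Let $\varepsilon\to0$. In both cases $\Psi_j>0$ exactly when $j\in S$, which proves the selection claim. ∎

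## E Proof for Inconsistency

A logistic gate is periodic in the imaginary direction, and a nonconstant linear function is not. Gaps between thresholds let us exploit this.

**Lemma 4.** *Let $d=1$. Suppose every leaf of every tree has length in $[c_1w,C_1w]$ and value within $C_1w$ of its midpoint. Let $I\subset[0,1]$ be an open interval of length $c_2w$ containing no threshold of any tree. Then $\int_I(f'-1)^2\ge c_3w$, where $c_3>0$ depends only on $c_1,C_1,c_2$.*

*Proof.* Since $\phi_A(x)\le e^{-\operatorname{dist}(x,A)/w}$, each tree satisfies
$$\sum_A\phi_A(x)|\beta_A-x|\le Cw. \tag{18}$$
For real $a\ne0$ and $b$, we have $|\operatorname{sig}(a+ib)|\le\operatorname{sig}(a)\coth(|a|/2)$. The thresholds of one tree are $c_1w$-separated. For $x$ in the middle half of $I$, it follows that
$$|\phi_A(x+ib)|\le\phi_A(x)\prod_t\coth\frac{|x-t|}{2w}\le C\phi_A(x).$$

Let $x_0$ be the midpoint of $I$. The function $\chi(\zeta)=(f(x_0+w\zeta)-x_0)/w$ is holomorphic on $|\operatorname{Re}\zeta|<c_2/4$. It is $2\pi i$-periodic, and it is bounded there by a constant depending only on $c_1,C_1,c_2$.

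If the lemma failed, Montel's theorem would give a limit of such functions with derivative $1$ on a real interval. The limit would equal $\zeta$ plus a constant throughout the strip, contradicting periodicity. ∎

**Proof of Theorem 3.** We first verify that Lemma 4 applies to at least $c/h$ disjoint intervals.

In case (a), Lemma 1 gives the conditions on leaves. The forest has at most $CM/h$ thresholds. Divide $[0,1]$ into $\lceil2CM/h\rceil$ equal intervals. At least half have no threshold in their interior.

In case (b), the bound (1) and the resulting bound on gains hold simultaneously for all half-samples, with probability tending to one. On an interval of length $\ell$, the population gain is $G(u)=\frac\ell2\sqrt{u(1-u)}$. Its empirical maximizer therefore satisfies
$$\ell(u-\tfrac12)^2\le C\Lambda(n\ell)^{-1/2}.$$
Every cut is thus within $n^{-1/4+o(1)}$ of the midpoint of its cell. Split cells have length at least $ch$, so the depth is $O(\log n)$ and the accumulated error is $o(h)$. All thresholds of all trees lie within $o(h)$ of one dyadic grid of spacing comparable to $h$. This gives the required intervals, and (1) gives the conditions on leaves.

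In both cases $\int_0^1(f'-1)^2\ge c$. By (18), $f(1)-f(0)=1+O(h)$. Hence
$$\int_0^1f'^2=\int_0^1(f'-1)^2+2\big(f(1)-f(0)\big)-1\ge1+c-O(h).$$
By (3) and (18), the total variation of $f'^2$ is $\prec1/h$. The empirical distribution function has uniform error $O_P(n^{-1/2})$. Integration by parts now gives $\psi_1(f)-\int_0^1f'^2=o_P(1)$. ∎

## F Examples of Regular Points

**Proof of Proposition 1.** (i) The stated inequality is preserved by restriction to a box. It implies that increasing functions have nonnegative covariance, by the FKG inequality [24].

Let $g_0=\min_{j\in S}\inf\partial_jf_0>0$. For $j\in S$, the function $f_0-g_0x^j$ is increasing. On any box,
$$\operatorname{Cov}\big(f_0,\mathbf 1\{x^j>t_j\}\big)\ge g_0\operatorname{Cov}\big(x^j,\mathbf 1\{x^j>t_j\}\big)\ge cg_0\ell_j.$$
Thus $\max_jG_j\ge cg_0\Delta(A)$, and this extends to degenerate boxes by continuity. No box is dead.

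This bound also replaces the compactness argument in Fact 2. The constants in Theorem 1 then depend on $f_0$ only through $g_0$ and its Hölder norm.

(ii) Let $A$ have $\ell_j>0$ for some $j\in S$. In the parametrization of Section 2.2, the function
$$u\mapsto\operatorname{Cov}_A\big(f_0,\mathbf 1\{\zeta^j>u\}\big)$$
is analytic. If $A$ is dead, this function vanishes on a set of positive measure, and hence identically.

The function depends linearly on $f_0$. This linear map is injective on the $D$-dimensional space of polynomials in $x^j$ without constant term. We can therefore choose $u_1,\dots,u_D$ at which its values give $D$ independent linear conditions on $f_0$. They remain independent for nearby boxes.

Locally, the polynomials satisfying these conditions form a Lipschitz family of subspaces of codimension $D$, indexed by the $2|J|<D$ endpoints of the box. The union of this family has Lebesgue measure zero. Countably many such neighborhoods cover all boxes with $\Delta(A)>0$.

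Hence almost every polynomial has no dead box. For almost every polynomial, each $\partial_jf_0$ is also a nonzero polynomial, so it vanishes only on a null set. ∎
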